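\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=cyan}

\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\theoremstyle{remark}
\newtheorem{rmk}[prop]{Remark}

\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ea}{\mathcal{E}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\Sa}{\mathcal{S}}
\newcommand{\Wa}{\mathcal{W}}
\newcommand{\Cl}{\underline{\mathtt{C}}}
\newcommand{\Cu}{\overline{\mathtt{C}}}
\newcommand{\LL}{\mathtt{L}}
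\newcommand{\hs}{\widehat{\sigma}}
\newcommand{\hv}{\widehat{\varsigma}}
\newcommand{\hz}{\widehat{\zeta}}

\begin{document}

\begin{center}
{\Large \textbf{On the Empirical Gaussian Monge Map in High Dimension}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The plug-in Monge map between two Gaussian distributions on $\RR^d$ is studied for sample sizes that may be close to the dimension. The map is built from two independent samples of size $N+1$, with $N>d$, and with a covariance inflation parameter $\epsilon\in[0,1]$. When $N$ is comparable to $d$, the bound of Del Moral, Jasra and Zhao on its mean squared error contains a factor $\epsilon^{-1}$. We prove that, for every pair of covariance matrices with spectra in a fixed compact subset of $(0,\infty)$, this error is of exact order
$$
\frac{d^2}{N}~\log\left(1+\frac{1}{\epsilon+(N-d-1)^2/N^2}\right)+d\,\epsilon^2 .
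$$
Thus $\epsilon^{-1}$ can be replaced by its logarithm, and at $N=d+1$ by nothing smaller. For $N=d+2$ and $\epsilon=0$ the error grows like $d\log d$, whereas it grows at least like $d^2$ if the true target covariance is used in place of its estimate. For identity covariances, $\epsilon=0$ and $d/N\to\gamma\in(0,1]$, we also find the limiting eigenvalue density of the map, which is the geometric mean of a Wishart and an inverse Wishart matrix. This density is an explicit algebraic function. For $\gamma<1$ it gives the limiting error per coordinate, which equals $(6\sqrt{3}/\pi)\log(1/(1-\gamma))+O(1)$ as $\gamma\uparrow1$.
\end{abstract}

\section{Introduction}

\subsection{Literature review}

The optimal transport map between two Gaussian distributions is affine, and its linear part is a matrix geometric mean; see for instance \cite{bjl}. When the distributions are only known through samples, it is natural to insert the sample moments into this formula. The article \cite{flf} gives concentration bounds for the resulting estimator. With equal sample sizes, its hypotheses require the number of samples to be a large multiple of the effective rank of the target covariance.

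Our starting point is the work of Del Moral, Jasra and Zhao \cite{djz}, where this map arises as the small noise limit of Gaussian Schr\"odinger bridges. Since the formula involves the inverse of a sample covariance, these authors add $\epsilon I$ to that matrix in the two outer factors of the geometric mean. For well conditioned covariances, \cite[Theorem 6.6]{djz} bounds the mean squared error by constant multiples of
\begin{equation}\label{djz-bound}
d^2\left(\frac{1+\epsilon^{-1}}{N}+\epsilon^2\right)
\qquad\mbox{and}\qquad
\frac{d^2}{N}+d\,\epsilon^2+d\,(1+\epsilon^{-1})\,e^{-c_0N}.
\end{equation}
The first bound holds for all $N>d$, and the second one when $N/d$ is large enough. No lower bound is given, and the role of $\epsilon$ when $N$ is comparable to $d$ is left undetermined. In that regime the sample covariances are far from their expectations and perturbation arguments do not apply.

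Random matrix theory has been used in this regime to estimate the Gaussian transport \emph{cost} \cite{tc}; see also \cite{yz} for unbalanced transport. Apart from two traces, the cost only involves the spectrum of the product of the covariance matrices, which is described by a free convolution. Free convolution also gives the spectrum of the harmonic mean of Wishart matrices \cite{lodhia}. It does not directly apply to the geometric mean, and we are not aware of an earlier determination of the limiting spectrum of the transport \emph{map}.

Several of our tools are borrowed. The integration by parts of Section~\ref{sec:coord} is of Stein--Haff type \cite{haff}, although it is applied to a law that is not Wishart. The compression argument of Section~\ref{sec:lower} is a form of an inequality of Ando \cite{ando}. The computation of spectral moments by differential operators, and the shape of the resulting contour integral, are familiar from Bufetov and Gorin \cite{bg} and are related to Matytsin's analysis of spherical integrals \cite{mat}. The proof of Lemma~\ref{lem:contour} is the factorization argument behind the Spitzer--Baxter identity \cite{baxter}.

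\subsection{Description of the models}

We keep the setting of \cite[Section 6.3]{djz}. Let $\nu_{m,\sigma}$ be the Gaussian distribution on $\RR^d$ with mean $m$ and covariance $\sigma$. The Monge map from $\nu_{m,\sigma}$ to $\nu_{n,\varsigma}$ is
$$
T(x)=n+\zeta\,(x-m)\quad\mbox{with}\quad
\zeta=\sigma^{-1}\sharp\,\varsigma:=\sigma^{-1/2}\bigl(\sigma^{1/2}\varsigma\,\sigma^{1/2}\bigr)^{1/2}\sigma^{-1/2}.
$$
We observe $N+1$ independent draws from each distribution, the two samples being independent, and we always assume that
$$
q:=N-d\geq 1 .
$$
Let $\widehat m,\widehat n$ be the sample means and $\hs,\hv$ the unbiased sample covariances. For $\epsilon\in[0,1]$ the estimator is
$$
\widehat T_\epsilon(x):=\widehat n+\hz_\epsilon\,(x-\widehat m),\qquad
\hz_\epsilon:=\hs_\epsilon^{-1/2}\bigl(\hs^{1/2}\,\hv\,\hs^{1/2}\bigr)^{1/2}\hs_\epsilon^{-1/2},\qquad
\hs_\epsilon:=\hs+\epsilon I .
$$
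We write $\hz:=\hz_0=\hs^{-1}\sharp\,\hv$, and we define the risk
$$
\Ea(\epsilon):=\EE\left[\int\nu_{m,\sigma}(dx)~\Vert\widehat T_\epsilon(x)-T(x)\Vert_2^2\right].
$$
The conditioning assumption is that of \cite{djz}.
\begin{itemize}
\item[({\bf A1})] The eigenvalues of $\sigma$ and $\varsigma$ belong to an interval $[\Cl,\Cu]\subset(0,\infty)$.
\end{itemize}

\subsection{Statement of some main results}

Our first result, Theorem~\ref{theo:risk}, gives the order of the risk for every pair $(\sigma,\varsigma)$ satisfying (A1), every $N>d$ and every $\epsilon\in[0,1]$. Up to constants depending only on $(\Cl,\Cu)$, it is
\begin{equation}\label{def-L}
\frac{d^2}{N}\,\LL+d\,\epsilon^2,\quad\mbox{where}\quad
\LL:=\log\left(1+\frac1\eta\right)\quad\mbox{and}\quad \eta:=\epsilon+\left(\frac{q-1}{N}\right)^2 .
\end{equation}
This settles how far the bounds (\ref{djz-bound}) can be improved. The lower bound concerns the estimator $\widehat T_\epsilon$ at each fixed pair of marginals; it is not a minimax statement.

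The logarithm is much smaller than the conditioning of $\hs$ would suggest. The reason is that the sampling noise in $\hv$ damps the small eigenvalues of $\hs$. Indeed, Proposition~\ref{prop:known} shows that the blow-up is polynomial when $\hv$ is replaced by the exact matrix $\varsigma$.

Our second result, Theorem~\ref{theo:law}, is an exact solution of the case $\sigma=\varsigma=I$ and $\epsilon=0$. When $d/N\to\gamma\in(0,1]$, the eigenvalue distribution of $\hz$ converges to the algebraic density (\ref{def-density}). For $\gamma=1$ this density is
\begin{equation}\label{density-1}
\varrho_1(x)=\frac{12\sqrt3}{\pi}~\frac{x\,(1+x)}{(1+x^2)\,(1+4x+x^2)\,\sqrt{1+6x+x^2}},\qquad x>0 .
\end{equation}
It decays like $x^{-3}$, so that its second moment diverges logarithmically. For $\gamma<1$, Corollary~\ref{cor:risk} gives the limit of $\Ea(0)/d$ in this model, and identifies the constant $6\sqrt3/\pi$ in front of the logarithm.

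Both theorems come from one observation (Proposition~\ref{prop:cond}). In suitable coordinates, the conditional law of the two sample covariances given $\hz$ is an exponential family with a polynomial base density. For identity covariances its natural parameter is a multiple of $\hz+\hz^{-1}$.

\subsection{Organisation of the article}

Section~\ref{sec:pre} collects notation and classical estimates. The conditional law and the associated integration by parts formula are derived in Section~\ref{sec:coord}. Section~\ref{sec:risk} contains the non-asymptotic analysis of the risk, and Section~\ref{sec:law} the limiting spectrum. Two technical lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

The cone of positive definite $d\times d$ matrices is denoted by $\Sa_d^+$, and symmetric matrices are compared in the Loewner order. We write $A'$ for the transpose, $\Vert A\Vert_2$ and $\Vert A\Vert_F$ for the spectral and Frobenius norms, and $\lambda_1(A)\le\dots\le\lambda_d(A)$ for the eigenvalues of a symmetric matrix. The Wishart law with $N$ degrees of freedom and scale matrix $\sigma$ is $\Wa_d(N,\sigma)$. The variables $\widehat m,\widehat n,\hs,\hv$ are independent, with $N\hs\sim\Wa_d(N,\sigma)$ and $N\hv\sim\Wa_d(N,\varsigma)$.

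The letters $c,C$ denote positive constants that depend only on $(\Cl,\Cu)$ and on their subscripts, and that may change between occurrences. The relation $x\asymp y$ means $cy\le x\le Cy$. Since $\eta\le2$, we have $\log(3/2)\le\LL\le\log(3/\eta)$, with $\LL=\infty$ when $\eta=0$.

\subsection{Preliminary estimates}

For $W_1,W_2\in\Sa_d^+$, the matrix $Z=W_1^{-1}\sharp\,W_2$ is the only solution in $\Sa_d^+$ of the Riccati equation $ZW_1Z=W_2$. Hence
\begin{equation}\label{inv-det}
Z^{-1}=W_2^{-1}\sharp\,W_1\quad\mbox{and}\quad (\det Z)^2=\det W_2/\det W_1 .
\end{equation}
Operator monotonicity of the square root shows that $Z$ is non-decreasing in $W_2$. By (\ref{inv-det}), it is non-increasing in $W_1$. In particular
\begin{equation}\label{sandwich}
\lambda_1(W_2)^{1/2}\,W_1^{-1/2}\le Z\le\Vert W_2\Vert_2^{1/2}\,W_1^{-1/2},
\end{equation}
and $cI\le\zeta\le CI$ under (A1). The inflation acts by a congruence:
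\begin{equation}\label{def-D}
\hz_\epsilon=D\,\hz\,D\quad\mbox{with}\quad 0\le D:=\hs^{1/2}\hs_\epsilon^{-1/2}\le I .
\end{equation}
As in \cite{djz}, (\ref{sandwich}) then gives $\Vert\hz_\epsilon\Vert_2^2\le\Vert\hv\Vert_2/(4\epsilon)$ for $\epsilon>0$. The independence of the sample moments yields
\begin{equation}\label{risk-dec}
\Ea(\epsilon)=\EE\Vert(\hz_\epsilon-\zeta)\sigma^{1/2}\Vert_F^2+\frac{\tr(\varsigma)+\EE\Vert\hz_\epsilon\sigma^{1/2}\Vert_F^2}{N+1}.
\end{equation}

We use the following property \cite[Theorem 3.2.11]{muir}. If $W\sim\Wa_d(N_1,\sigma)$ with $N_1\geq d$, and $P$ is a $d\times k$ matrix of rank $k$, then
\begin{equation}\label{schur}
(P'W^{-1}P)^{-1}\sim\Wa_k\bigl(N_1-d+k,\,(P'\sigma^{-1}P)^{-1}\bigr).
\end{equation}
For $k=1$, this says that $v'W^{-1}v$ is distributed as $v'\sigma^{-1}v/\chi^2_{N_1-d+1}$. Thus $\EE[W^{-1}]=\sigma^{-1}/(N_1-d-1)$ when $N_1\ge d+2$.

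\begin{lem}\label{lem:wishart}
Assume (A1). The following assertions hold for $\hs$, and likewise for $\hv$.
\begin{enumerate}
\item[(i)] For $k\ge1$ we have $\EE\Vert\hs-\sigma\Vert_2^k\le C_k(d/N)^{k/2}$ and $\EE\Vert\hs\Vert_2^k\le C_k$.
\item[(ii)] If $d/N\le\gamma_0<1$ and $q\ge4k$, then $\EE\Vert\hs^{-1}\Vert_2^k\le C_{k,\gamma_0}$.
\item[(iii)] There is a universal $k_0\ge2$ such that, for each integer $k\in[k_0q,N/6]$, with probability at least $1/2$,
$$
c\,(k/N)^2\le\lambda_k(\hs)\le\lambda_{2k}(\hs)\le C\,(k/N)^2 .
$$
\item[(iv)] If $q=1$, then $\lambda_1(\hs)\asymp\xi/N^2$ for a standard exponential random variable $\xi$.
\end{enumerate}
\end{lem}
\begin{proof}
Write $N\hs=\sigma^{1/2}GG'\sigma^{1/2}$, where $G$ is a $d\times N$ standard Gaussian matrix. Then $\lambda_j(\hs)\asymp\lambda_j(GG')/N$ for all $j$. With probability at least $1-2e^{-t^2/2}$, all singular values of $G$ are within $\sqrt d+t$ of $\sqrt N$ \cite[Corollary 5.35]{versh}. Integrating this bound gives (i); see \cite[Lemma 6.3]{djz}.

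In the setting of (ii), the same bound gives $\Vert\hs^{-1}\Vert_2\le C_{\gamma_0}$ outside an event of probability $2e^{-c_{\gamma_0}N}$. By (\ref{schur}), the $L^{2k}$ norm of $\tr(\hs^{-1})$ is at most $C_kN^2$. The Cauchy--Schwarz inequality controls the exceptional event and proves (ii).

For (iii), add $q$ independent rows to $G$ to obtain a square Gaussian matrix $\overline G$. Szarek's theorem \cite[Theorem 1.2]{szarek} states that, with universal constants and for $2\le l\le N/2$, we have $c\,l^2/N\le\lambda_l(\overline G\,\overline G')\le C\,l^2/N$ with probability at least $1-Ce^{-cl^2}$. By Cauchy interlacing,
$$
\lambda_j(\overline G\,\overline G')\le\lambda_j(GG')\le\lambda_{j+q}(\overline G\,\overline G').
$$
It remains to take $l=k$ and $l=2k+q\le3k$.

When $q=1$, the density of $W=GG'$ on $\Sa_d^+$ is proportional to $e^{-\tr(W)/2}$. A translation by $sI$ shows that $\lambda_1(W)>s$ with probability $e^{-sd/2}$, which gives (iv).
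\end{proof}

\section{Riccati Coordinates}\label{sec:coord}

In this section $W_1\sim\Wa_d(N_1,\sigma)$ and $W_2\sim\Wa_d(N_2,\varsigma)$ are independent, with $N_1,N_2>d$, and
$$
\overline q:=(N_1+N_2)/2-d
$$
is assumed to be an integer. We shall use $(N_1,N_2)=(N,N+2)$ in Section~\ref{sec:risk} and $(N_1,N_2)=(N,N)$ in Section~\ref{sec:law}.

\subsection{A conditional law}

Set $Z:=W_1^{-1}\sharp\,W_2$ and $B:=Z^{1/2}W_1Z^{1/2}$. This defines a diffeomorphism of $\Sa_d^+\times\Sa_d^+$, with inverse
$$
W_1=Z^{-1/2}BZ^{-1/2}\quad\mbox{and}\quad W_2=Z^{1/2}BZ^{1/2}.
$$
Let $b_i:=\lambda_i(B)$. Since $W_1W_2=Z^{-1/2}B^2Z^{1/2}$, the numbers $b_i^2$ are the eigenvalues of $W_1W_2$. We define
\begin{equation}\label{def-fH}
f(B):=(\det B)^{\overline q}\prod_{i<j}(b_i+b_j)
\quad\mbox{and}\quad
H:=Z^{-1/2}\sigma^{-1}Z^{-1/2}+Z^{1/2}\varsigma^{-1}Z^{1/2}.
\end{equation}
Being a symmetric polynomial in the eigenvalues, $f$ is a polynomial in the entries of $B$.

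\begin{prop}\label{prop:cond}
Given $Z$, the matrix $B$ has a density on $\Sa_d^+$ proportional to $f(B)\,e^{-\tr(BH)/2}$.
\end{prop}
\begin{proof}
For fixed $W_1$, the differential of $Z\mapsto ZW_1Z$ is $E\mapsto AE+EA'$, where $A=ZW_1$ is similar to $B$. If $Av_i=b_iv_i$, then the symmetric matrices $v_iv_j'+v_jv_i'$ with $i\le j$ form a basis of eigenvectors of this differential. Its determinant is therefore
$$
\prod_{i\le j}(b_i+b_j)=2^d\det B~\prod_{i<j}(b_i+b_j).
$$
For fixed $Z$, the map $B\mapsto W_1$ is linear, so its Jacobian depends only on $Z$. Finally, up to a function of $Z$, the product of the two Wishart densities is $(\det B)^{\overline q-1}e^{-\tr(BH)/2}$. Multiplying these factors proves the claim.
\end{proof}

\subsection{Integration by parts}

Let $\partial$ be the symmetric matrix of differential operators $\partial_{ij}:=\frac12(1+1_{i=j})\,\partial/\partial B_{ij}$, and let $\partial^k$ be its $k$-th matrix power. This normalization gives $\partial\,\tr(BH)=H$.

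\begin{prop}\label{prop:ibp}
For any integer $0\le k\le\overline q$ we have
\begin{equation}\label{ibp}
H^k=\EE\left[\left.\frac{(2\partial)^kf(B)}{f(B)}~\right|\,Z\right].
\end{equation}
\end{prop}
\begin{proof}
Every partial derivative of $f$ of order less than $\overline q$ is a polynomial divisible by $\det B$, and so it vanishes on the boundary of $\Sa_d^+$. Since $H$ is positive definite, $e^{-\tr(BH)/2}$ decays exponentially on the cone. We may thus integrate by parts $k$ times without boundary terms:
$$
\int_{\Sa_d^+}(2\partial)^kf(B)~e^{-\tr(BH)/2}\,dB=H^k\int_{\Sa_d^+}f(B)~e^{-\tr(BH)/2}\,dB .
$$
The result follows from Proposition~\ref{prop:cond}.
\end{proof}

The matrix $\partial f/f$ is the gradient of the spectral function $\log f$. Its eigenvalues are
\begin{equation}\label{def-phi}
\phi_i:=\frac{\overline q}{b_i}+\sum_{j\ne i}\frac{1}{b_i+b_j}.
\end{equation}
The case $k=1$ of (\ref{ibp}) therefore compares the spectrum of $Z$ with an explicit function of the spectrum of $W_1W_2$.

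\begin{cor}\label{cor:convex}
Assume (A1). For any non-decreasing convex function $h:[0,\infty)\to[0,\infty)$ we have
$$
\EE\left[\tr\,h\bigl(Z/(2\Cu)\bigr)\right]\le\sum_{1\le i\le d}\EE\left[h(\phi_i)\right].
$$
\end{cor}
\begin{proof}
The function $A\mapsto\tr\,h(A)$ is non-decreasing and convex on $\Sa_d^+$. Since $Z/(2\Cu)\le H/2=\EE[\partial f/f\,|\,Z]$, the claim is Jensen's inequality.
\end{proof}

\section{Finite-Sample Risk}\label{sec:risk}

Condition (A1) is in force in this section, and $\epsilon\in[0,1]$. The main task is to estimate $\EE\Vert\hz_\epsilon\Vert_F^2$ from both sides.

\subsection{The upper bound}

Let $W_1=N\hs$, and let $W_2$ be the sum of $N\hv$ and an independent $\Wa_d(2,\varsigma)$ matrix. In the notation of Section~\ref{sec:coord}, we have $\overline q=q+1$ and $\hz\le Z$. Moreover
\begin{equation}\label{sum-b}
\EE\Big[\sum_{i}b_i^{-2}~\Big|\,W_1\Big]=\EE\left[\tr(W_1^{-1}W_2^{-1})\,|\,W_1\right]\le\frac{C}{q+1}~\tr(W_1^{-1}).
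\end{equation}
The two extra degrees of freedom keep this conditional expectation finite when $q=1$.

\begin{lem}\label{lem:b}
Let $1\le i\le d$, and suppose that $q\ge2$ or $i\ge4$. Then
$$
\EE[b_i^{-2}]\le\frac{Cd}{i\,(q+i)^2}\quad\mbox{and}\quad
\EE[\psi_i^2]\le\frac{Cd}{q+i},\quad\mbox{where}\quad\psi_i:=\frac{i}{b_i}+\sum_{j>i}\frac1{b_j}.
$$
\end{lem}
\begin{proof}
Put $l=\lfloor i/4\rfloor$, and add $l$ independent degrees of freedom to $W_1$ and to $W_2$. The inverses of the resulting matrices $\overline W_1,\overline W_2$ differ from $W_1^{-1},W_2^{-1}$ by matrices of rank at most $l$. We change one factor at a time and apply Weyl's inequality to the symmetrized products. This shows that $b_i^{-2}$, the $i$-th largest eigenvalue of $W_1^{-1}W_2^{-1}$, is at most the $(i-2l)$-th largest eigenvalue of $\overline W_1^{-1}\overline W_2^{-1}$. Since $i-2l\ge i/2$, we obtain
$$
\EE[b_i^{-2}]\le\frac2i~\EE\left[\tr\bigl(\overline W_1^{-1}\overline W_2^{-1}\bigr)\right]=\frac{2\,\tr(\sigma^{-1}\varsigma^{-1})}{i\,(q+l-1)(q+l+1)} .
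$$
The first estimate follows because $q+l\ge2$ and $q+l\ge(q+i)/4$. By Minkowski's inequality,
$$
\EE[\psi_i^2]^{1/2}\le C\sqrt d~\Big(\frac{\sqrt i}{q+i}+\sum_{j>i}\frac{1}{\sqrt j\,(q+j)}\Big).
$$
Splitting the sum at $j=q+i$ bounds the bracket by $5/\sqrt{q+i}$.
\end{proof}

\begin{prop}\label{prop:upper}
We have $\EE\Vert\hz_\epsilon\Vert_F^2\le Cd\,\LL$.
\end{prop}
\begin{proof}
We may assume that $\eta>0$. Consider the Huber function $h(x):=x^2-(x-1/\epsilon)_+^2$ on $[0,\infty)$, with $h(x)=x^2$ if $\epsilon=0$. It is convex and increasing, and
$$
h(x)\le\min(x^2,2x/\epsilon),\qquad x^2\le h(x)+\epsilon^2x^4 .
$$
The function $u\mapsto h(\sqrt u)$ is concave and vanishes at $0$, so it is subadditive. It follows that $h(ax)\le a^2h(x)$ for $a\ge1$, and that $h(x+y)\le2h(x)+2h(y)$.

By (\ref{def-D}) we have $\lambda_i(\hz_\epsilon)\le\lambda_i(\hz)\le\lambda_i(Z)$. We also know that $\epsilon^2\Vert\hz_\epsilon\Vert_2^4\le\Vert\hv\Vert_2^2$. Corollary~\ref{cor:convex} thus gives
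\begin{equation}\label{upper-1}
\EE\Vert\hz_\epsilon\Vert_F^2\le\EE[\tr\,h(Z)]+Cd\le C\sum_i\EE[h(\phi_i)]+Cd .
\end{equation}
From (\ref{def-phi}) we see that $\phi_i\le q/b_i+\psi_i$. Let $\mathcal I$ be the set of indices covered by Lemma~\ref{lem:b}. We use $h(x)\le2x/\epsilon$ for $i\le d\epsilon^2$ and $h(x)\le x^2$ for the other indices. This yields
\begin{equation}\label{upper-2}
\sum_{i\in\mathcal I}\EE[h(\psi_i)]\le C\sum_{1\le i\le d\epsilon^2}\frac1\epsilon\sqrt{\frac di}+C\sum_{d\epsilon^2<i\le d}\frac{d}{q+i}
\le Cd+Cd\,\log\Big(1+\frac{1}{q/d+\epsilon^2}\Big)\le Cd\,\LL,
\end{equation}
where the last step uses $q/d+\epsilon^2\ge\eta^2/2$.

If $q\ge2$, then $\mathcal I$ contains all indices, and (\ref{sum-b}) gives $\sum_i\EE[q^2b_i^{-2}]\le Cd\,q^2/(q^2-1)\le Cd$. The proposition follows in this case.

If $q=1$, then $\eta=\epsilon$. The indices $i\ge4$ are handled by (\ref{upper-2}), since $\phi_i\le2\psi_i$. For $i\le3$ we have $\phi_i\le4/b_1+\sum_{j\ge4}1/b_j$, and the last sum has second moment at most $Cd$ by Lemma~\ref{lem:b}. To treat $1/b_1$, we apply Jensen's inequality given $W_1$, then (\ref{sum-b}), subadditivity and (\ref{schur}):
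$$
\EE[h(1/b_1)]\le C\sum_j\EE\Big[h\Big(\sqrt{(W_1^{-1})_{jj}}\Big)\Big]
\le Cd\int_0^\infty\min\Big(\frac1x,\frac{2}{\epsilon\sqrt x}\Big)\,e^{-x/2}\,dx\le Cd\,\LL .
$$
Inserting these estimates in (\ref{upper-1}) completes the proof.
\end{proof}

\subsection{The lower bound}\label{sec:lower}

We now show that each dyadic block of eigenvectors of $\hs$, down to the scale set by $q$ and $\epsilon$, contributes an amount at least of order $N$.

\begin{lem}\label{lem:block}
Let the columns of $P$ be $k$ orthonormal eigenvectors of $\hs$, chosen as a function of $\hs$, with smallest and largest eigenvalues $\underline\lambda$ and $\overline\lambda$. Then
$$
\EE\left[\Vert P'\hz_\epsilon P\Vert_F^2~|~\hs\right]\ge\Cl~\frac{k^2}{N}~\frac{\underline\lambda}{(\overline\lambda+\epsilon)^2}.
$$
\end{lem}
\begin{proof}
Set $\Lambda:=P'\hs P$ and $V:=(P'\hv^{-1}P)^{-1}$. The matrix $\hv^{-1/2}PVP'\hv^{-1/2}$ is an orthogonal projection, so $\hv\ge PVP'$. Since $\hs^{1/2}P=P\Lambda^{1/2}$, monotonicity of the square root gives
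$$
P'\hz_\epsilon P\ge(\Lambda+\epsilon I)^{-1/2}\bigl(\Lambda^{1/2}V\Lambda^{1/2}\bigr)^{1/2}(\Lambda+\epsilon I)^{-1/2}.
$$
The Frobenius norm is monotone on positive matrices. Therefore
$$
\Vert P'\hz_\epsilon P\Vert_F^2\ge\frac{\tr(\Lambda V)}{(\overline\lambda+\epsilon)^2}.
$$
By (\ref{schur}), $\EE[V\,|\,\hs]=\frac{q+k}{N}(P'\varsigma^{-1}P)^{-1}\ge\Cl\,\frac kN\,I$, and the lemma follows.
\end{proof}

\begin{prop}\label{prop:lower}
We have $\EE\Vert\hz_\epsilon\Vert_F^2\ge cd\,\LL-Cd$.
\end{prop}
\begin{proof}
Let $k$ be a power of two with $\max(k_0q,N\sqrt\epsilon)\le k\le N/6$. Let $P_k$ collect the eigenvectors of $\hs$ with indices $k+1,\dots,2k$. Lemma~\ref{lem:block} and Lemma~\ref{lem:wishart} (iii) give $\EE\Vert P_k'\hz_\epsilon P_k\Vert_F^2\ge cN\ge cd$. In an eigenbasis of $\hs$, these matrices are disjoint diagonal blocks of $\hz_\epsilon$. Counting the admissible values of $k$, we find that
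$$
\EE\Vert\hz_\epsilon\Vert_F^2\ge cd\,\log\frac{1}{\epsilon+q^2/N^2}-Cd .
$$
If $q\ge2$, then $\epsilon+q^2/N^2\le4\eta$. If $q=1$ and $\epsilon\ge N^{-4}$, then $\epsilon+q^2/N^2\le2\sqrt\eta$. The claim follows in both cases.

Suppose finally that $q=1$ and $\epsilon<N^{-4}$. We apply Lemma~\ref{lem:block} to the first eigenvector alone. By Lemma~\ref{lem:wishart} (iv),
$$
\EE\Vert\hz_\epsilon\Vert_F^2\ge cN~\EE\left[\frac{\xi}{(\xi+N^2\epsilon)^2}\right]\ge cN\int_{N^2\epsilon}^1\frac{dx}{x}\ge cN\log\frac1\epsilon .
$$
This includes the case $\epsilon=0$, where all these quantities are infinite.
\end{proof}

\subsection{The order of the risk}

The regime where $N/d$ is large is covered by the next lemma, in which $\Delta(\epsilon):=\EE\Vert\hz_\epsilon-\zeta\Vert_F^2$. Its proof is given in Section~\ref{app:pert}. The upper bound in (ii) is a small refinement of the second estimate in (\ref{djz-bound}).

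\begin{lem}\label{lem:pert}
(i) For all $N>d$ we have $\Delta(\epsilon)\ge cd^2/N$. (ii) For $N\ge33d$ we have $\Delta(\epsilon)\asymp d^2/N+d\epsilon^2$.
\end{lem}

\begin{theo}\label{theo:risk}
Assume (A1). There exist $0<c<C<\infty$, depending only on $(\Cl,\Cu)$, such that for all $N>d\ge1$ and $\epsilon\in[0,1]$,
$$
c\left(\frac{d^2}{N}\,\LL+d\,\epsilon^2\right)\le\Ea(\epsilon)\le C\left(\frac{d^2}{N}\,\LL+d\,\epsilon^2\right),
$$
with $\LL$ as in (\ref{def-L}).
\end{theo}
\begin{proof}
By (\ref{risk-dec}) we have $c\Delta(\epsilon)\le\Ea(\epsilon)\le C(\Delta(\epsilon)+d/N)$. Hence $\Ea(\epsilon)\asymp\Delta(\epsilon)$, by Lemma~\ref{lem:pert} (i).

If $N\ge33d$, then $\LL\asymp1$ and the theorem is Lemma~\ref{lem:pert} (ii). If $N<33d$, the announced rate is of order $d\,\LL$. Since $\Vert\zeta\Vert_F^2\le Cd$, Propositions~\ref{prop:upper} and \ref{prop:lower} give
$$
cd\,\LL-Cd\le\Delta(\epsilon)\le Cd\,\LL .
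$$
In this regime Lemma~\ref{lem:pert} (i) also gives $d\le C\Delta(\epsilon)$, and so $d\,\LL\le C\Delta(\epsilon)$.
\end{proof}

We record three consequences.
\begin{itemize}
\item For $N=d+1$ the risk is of order $d\log(1+1/\epsilon)$. This is the only sample size at which the risk without inflation is infinite.
\item For $d+2\le N\le2d$ the risk without inflation is of order $d\log(N/(N-d))$.
\item The risk is of order $d^2/N$ exactly when $\eta$ is bounded away from zero and $\epsilon^2=O(d/N)$. The choice $\epsilon=\sqrt{d/N}$ meets both conditions for all $N>d$.
\end{itemize}

\subsection{The case of a known target}

Let $\widetilde\zeta_\epsilon$ and $\widetilde\Ea(\epsilon)$ be defined as $\hz_\epsilon$ and $\Ea(\epsilon)$, with the true parameters $(n,\varsigma)$ in place of $(\widehat n,\hv)$.

\begin{prop}\label{prop:known}
Assume (A1). For all $N>d\geq1$ and $\epsilon\in[0,1]$ we have
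$$
\widetilde\Ea(\epsilon)\ge\frac{cd}{\sqrt\epsilon+q/N}-Cd .
$$
\end{prop}
\begin{proof}
By (\ref{sandwich}) we have $\widetilde\zeta_\epsilon\ge\Cl^{1/2}\,\hs^{1/2}\hs_\epsilon^{-1}$, so that
$$
\widetilde\Ea(\epsilon)\ge c\,\EE\Vert\widetilde\zeta_\epsilon-\zeta\Vert_F^2\ge c\sum_i\EE\left[\frac{\lambda_i(\hs)}{(\lambda_i(\hs)+\epsilon)^2}\right]-Cd .
$$
Let $k=\lceil\max(k_0q,N\sqrt\epsilon)\rceil\le C(q+N\sqrt\epsilon)$. If $k\le N/6$, the indices $k<i\le2k$ contribute at least $cN^2/k$, by Lemma~\ref{lem:wishart} (iii). Otherwise $\sqrt\epsilon+q/N\ge c$, and the claim holds for $C$ large enough.
\end{proof}

For $N=d+2$, $\epsilon=0$ and large $d$, using the true target thus raises the risk from order $d\log d$ to at least order $d^2$. The proof of Lemma~\ref{lem:block} indicates why. Near $N=d$, the matrix $V$ is of size $(q+k)/N$, whereas its analogue for $\varsigma$ is of size one.

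\section{The Limiting Spectrum}\label{sec:law}

From now on $\sigma=\varsigma=I$ and $\epsilon=0$. We let $d\to\infty$ with $N>d$ and $d/N\to\gamma\in(0,1]$, and we put $\delta:=1-\gamma$. We apply Section~\ref{sec:coord} to $(W_1,W_2)=(N\hs,N\hv)$, so that
$$
\overline q=q,\qquad Z=\hz\qquad\mbox{and}\qquad H=\hz+\hz^{-1}.
$$
In Sections~\ref{sec:moments} and \ref{sec:eval} we assume that $\gamma<1$.

\subsection{Moments as contour integrals}\label{sec:moments}

The limiting spectrum of $\hs\,\hv$ is classical. By \cite[Theorem 1.1]{silv}, applied conditionally on $\hs$, it is the free multiplicative convolution of two Marchenko--Pastur laws with ratio $\gamma$. Equivalently, the eigenvalue distribution of $B/N$ converges weakly in probability to a law $\rho$, supported in $K:=[(1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2]$, such that $M(z):=\int b^2(z-b^2)^{-1}\rho(db)$ solves $zM=(1+M)(1+\gamma M)^2$. We shall use this equation in the form
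\begin{equation}\label{def-w}
w^2(w-\delta)=z^2(w-1),\quad\mbox{where}\quad w(z):=1+\gamma M(z^2)=\delta+\gamma\int\frac{z^2}{z^2-b^2}\,\rho(db).
\end{equation}

Let $\HH:=\{z:\re z>0\}$ and $S(z):=\int(z+b)^{-1}\rho(db)$. For a function $g$ holomorphic on $\HH$, or on a disc in $\HH$ containing $K$, define
\begin{equation}\label{def-La}
\La g(z):=\left(\frac{2\delta}{z}+2\gamma S(z)\right)g(z)+\gamma\int\frac{g(z)-g(b)}{z-b}\,\rho(db).
\end{equation}
This operator describes the large $d$ limit of $g\mapsto2f^{-1}\partial(fg)$. The precise statement is the following consequence of (\ref{ibp}), which is proved in Section~\ref{app:limit}.

\begin{lem}\label{lem:limit}
For each integer $k\ge0$ we have $d^{-1}\,\EE[\tr(H^k)]\longrightarrow\mu_k:=\int(\La^k1)\,d\rho$.
\end{lem}

Fix a positively oriented circle $\Gamma\subset\HH$ surrounding $K$, and write $\oint g$ for $(2\pi\ii)^{-1}\int_\Gamma g(z)\,dz$. Set
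\begin{equation}\label{def-s}
s(z):=\frac{2\delta}{z}+2\gamma S(z)+\gamma\int\frac{\rho(db)}{z-b}=\frac{2w(z)}{z}+\gamma S(z).
\end{equation}

\begin{lem}\label{lem:contour}
For each $k\ge0$ we have $\gamma\,(k+1)\,\mu_k=\oint s^{k+1}$.
\end{lem}
\begin{proof}
A function $g$ holomorphic near $\Gamma$ has a Laurent decomposition $[g]_++[g]_-$. Here $[g]_+$ is holomorphic inside $\Gamma$, while $[g]_-$ is holomorphic outside and vanishes at infinity. If $g=[g]_+$, then (\ref{def-La}) reads $sg=\La g+\gamma\int g(b)(z-b)^{-1}\rho(db)$. Hence
$$
\La g=[sg]_+\quad\mbox{and}\quad\oint sg=\gamma\int g\,d\rho .
$$
For small $t$, put $\ell:=\log(1-ts)$ and $g_t:=\exp(-[\ell]_+)$, so that
$$
(1-ts)\,g_t=\exp([\ell]_-).
$$
Applying $[\,\cdot\,]_+$ gives $g_t-t\La g_t=1$. Thus the Taylor series of $g_t$ in $t$ is $\sum_kt^k\La^k1$. Integrating the same identity over $\Gamma$, and using $[\ell]_-=O(1/z)$ at infinity, we get
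$$
-t\gamma\int g_t\,d\rho=\oint\exp([\ell]_-)=\oint[\ell]_-=\oint\log(1-ts).
$$
The lemma follows by comparing the coefficients of $t^{k+1}$.
\end{proof}

\subsection{Evaluation of the integrals}\label{sec:eval}

For $\alpha\ge1$, let $r=r(\alpha)\ge1$ be the solution of
\begin{equation}\label{def-r}
(r-1)(3+\delta r)=4(\alpha^2-1).
\end{equation}
As $\alpha$ increases from $1$ to $\delta^{-1/2}$, $r$ increases from $1$ to $1/\delta$. In this range we define
\begin{equation}\label{def-y}
y(\alpha):=\frac1r\,\sqrt{\frac{1-\delta r}{r-1}}=\frac{\sqrt{(1-\delta r)(3+\delta r)}}{2r\sqrt{\alpha^2-1}} .
\end{equation}

\begin{prop}\label{prop:moments}
For each $k\ge0$ we have
$$
\mu_k=\frac{4}{\pi\gamma}\int_1^{\delta^{-1/2}}(4\alpha-2)^k\,y(\alpha)\,d\alpha .
$$
\end{prop}
\begin{proof}
\emph{Step 1: three roots.} Equation (\ref{def-w}) and $w(0)=\delta$ show that $w$ does not vanish. They also give the factorization
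\begin{equation}\label{factor}
zp^3-\delta p^2-zp+1=(zp-w)~Q_z(p)\quad\mbox{with}\quad Q_z(p):=p^2+\frac{w-\delta}{z}\,p-\frac1w .
\end{equation}
The coefficients of $Q_z$ are holomorphic off $K\cup(-K)$, including at $z=0$, and $Q_z(p)\to p^2-1$ as $z\to\infty$.

A root of the cubic satisfies $z=1/p+\gamma p/(1-p^2)$. Hence no root is purely imaginary when $z\in\HH$. For large real $z$ the three roots are asymptotic to $1/z$, $1$ and $-1$. It follows that, for every $z\in\HH$, exactly one root $p_-(z)$ has negative real part. This root is simple, so $p_-$ is holomorphic on the whole of $\HH$.

For large $z$, $p_-(z)$ is a root of $Q_z$. By analytic continuation this remains true on $\HH\setminus K$. On that set, we denote by $p_+$ the other root of $Q_z$, and we put $p_0:=w/z$. Since $w=1+O(z^{-2})$, as $z\to\infty$ in $\HH$ we have
\begin{equation}\label{infinity}
p_\pm\to\pm1\quad\mbox{and}\quad(p_+-p_-)^2=\frac{(w-\delta)^2}{z^2}+\frac4w=4+O(z^{-2}).
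\end{equation}

\emph{Step 2: boundary values.} Let $z=\ii y$ with $y$ real. Then $w=\delta+\gamma\int y^2(y^2+b^2)^{-1}\rho(db)$ is even in $y$, and it increases strictly from $\delta$ to $1$ on $[0,\infty)$. With $r:=1/w$, equation (\ref{def-w}) becomes
$$
y^2=\frac{1-\delta r}{r^2(r-1)} .
$$
The discriminant of $Q_{\ii y}$ is therefore $4r-(1-\delta r)(r-1)=4+(r-1)(3+\delta r)$. We write it as $4\alpha(y)^2$, with $\alpha(y)>1$. By (\ref{def-r}) and (\ref{def-y}), the restriction of $y\mapsto\alpha(y)$ to $[0,\infty)$ is the decreasing inverse of $\alpha\mapsto y(\alpha)$. The roots of $Q_{\ii y}$ have real parts $\pm\alpha(y)$. Thus $p_\pm$ extend continuously to the imaginary axis, with
\begin{equation}\label{boundary}
p_\pm(\ii y)=\pm\alpha(y)+\frac{\ii\gamma}{2}\int\frac{y}{y^2+b^2}\,\rho(db).
\end{equation}

\emph{Step 3: the function $S$ is algebraic.} The function $2p_-+\gamma S$ is holomorphic on $\HH$, continuous on its closure, and tends to $-2$ at infinity. By (\ref{boundary}) it is real on the imaginary axis. The maximum principle, applied to its imaginary part, shows that it is constant. Hence $\gamma S=-2p_--2$, and (\ref{def-s}) becomes
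$$
s=2(p_0-p_-)-2 .
$$

\emph{Step 4: change of root.} Put $s_+:=2(p_+-p_-)-2$. The sum $s^{k+1}+s_+^{k+1}$ is symmetric in $(p_0,p_+)$. It is thus a polynomial in
$$
p_-,\qquad p_0+p_+=\frac\delta z-p_-\qquad\mbox{and}\qquad p_0\,p_+=-\frac1{zp_-}.
$$
These functions are holomorphic on all of $\HH$. By Cauchy's theorem,
$$
\oint s^{k+1}=-\oint\bigl(s_+^{k+1}-2^{k+1}\bigr).
$$
The last integrand is holomorphic on $\HH\setminus K$, and it is $O(z^{-2})$ by (\ref{infinity}). We may therefore deform $\Gamma$ into the imaginary axis, oriented downwards. There $s_+(\ii y)=4\alpha(y)-2$, and Lemma~\ref{lem:contour} gives
$$
\mu_k=\frac1{\pi\gamma}\int_0^\infty\frac{(4\alpha(y)-2)^{k+1}-2^{k+1}}{k+1}\,dy
=\frac4{\pi\gamma}\int_0^\infty\int_1^{\alpha(y)}(4a-2)^k\,da\,dy .
$$
Exchanging the two integrals completes the proof.
\end{proof}

\subsection{The limit theorem}

For $x>0$, set $\alpha_x:=(1+x)^2/(4x)$, so that $x+x^{-1}=4\alpha_x-2$. For $\gamma\in(0,1]$ we define
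\begin{equation}\label{def-density}
\varrho_\gamma(x):=\frac{(1+x)\,\sqrt{(1-\delta r)_+\,(3+\delta r)}}{\pi\gamma\,x\,r\,\sqrt{1+6x+x^2}},
\end{equation}
where $r=r(\alpha_x)$. Explicitly, $r$ is the positive solution of
$$
\delta r^2+(3-\delta)\,r+1=\frac{(1+x)^4}{4x^2}.
$$
For $\gamma<1$, the support of $\varrho_\gamma$ is the interval $\{x>0:\alpha_x\le\delta^{-1/2}\}$. For $\gamma=1$ we have $r=(1+x^2)(1+4x+x^2)/(12x^2)$, which gives (\ref{density-1}).

\begin{theo}\label{theo:law}
Let $\sigma=\varsigma=I$, and let $d\to\infty$ with $N>d$ and $d/N\to\gamma\in(0,1]$. Then $\varrho_\gamma$ is a probability density on $(0,\infty)$, and the empirical distribution of the eigenvalues of $\hz=\hs^{-1}\sharp\,\hv$ converges weakly, in probability, to $\varrho_\gamma(x)\,dx$.
\end{theo}
\begin{proof}
\emph{The mean distribution for $\gamma<1$.} By Lemma~\ref{lem:limit}, Proposition~\ref{prop:moments} and the method of moments, the mean eigenvalue distribution of $(H+2I)/4$ converges to the probability density $4y(\alpha)/(\pi\gamma)$ on $(1,\delta^{-1/2})$. By (\ref{inv-det}), $\hz^{-1}$ has the same law as $\hz$. A bounded continuous test function of the eigenvalues of $\hz$ can thus be symmetrized under $x\mapsto1/x$, and it then becomes a bounded continuous function of $\alpha_x$. Hence the mean eigenvalue distribution of $\hz$ converges to the density
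$$
\frac12\cdot\frac{4\,y(\alpha_x)}{\pi\gamma}\cdot\frac{|1-x^{-2}|}{4}.
$$
This is $\varrho_\gamma(x)$, because $\sqrt{\alpha_x^2-1}=|x-1|\sqrt{1+6x+x^2}/(4x)$.

\emph{Concentration.} Let $\varphi$ be a bounded $1$-Lipschitz function on $\RR$, and set
$$
F(W_1,W_2):=d^{-1}\,\tr\,\varphi\bigl(\log(W_1^{-1}\sharp\,W_2)\bigr).
$$
If one argument $W_j$ is increased to $\overline W_j$, all eigenvalues of the geometric mean move in the same direction. By (\ref{inv-det}), the value of $F$ then changes by at most
\begin{equation}\label{logdet}
\frac1{2d}\,\log\frac{\det\overline W_j}{\det W_j}.
\end{equation}
Suppose that $W\sim\Wa_d(l,I)$ with $l\ge d$, and that $v$ is an independent standard Gaussian vector. By (\ref{schur}), the ratio $\det(W+vv')/\det W=1+v'W^{-1}v$ is distributed as $1+\chi^2_d/\chi^2_{l-d+1}$, with independent chi-square variables. We view $F_N:=F(N\hs,N\hv)$ as a function of $2N$ independent Gaussian vectors. The leave-one-out form of the Efron--Stein inequality \cite[Theorem 3.1]{blm} gives
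$$
\mathrm{Var}(F_N)\le\frac{2N}{4d^2}~\EE\left[\log^2\left(1+\chi^2_d/\chi^2_q\right)\right]\le\frac{CN\log^2(2d)}{d^2}\longrightarrow0 .
$$
This estimate is valid for all $\gamma\in(0,1]$, and it completes the proof for $\gamma<1$.

\emph{The case $\gamma=1$.} Fix $\gamma'\in(1/2,1)$ and let $N'=\lceil d/\gamma'\rceil$, so that $N'>N$ for large $d$. We add $N'-N$ vectors to each sample, one at a time. By (\ref{logdet}) and the inequality $\log(1+x)\le\sqrt x$,
$$
\bigl|\EE[F_N]-\EE[F_{N'}]\bigr|\le\frac1d\sum_{j=2}^{N'-d}\EE\Big[\sqrt{\chi^2_d/\chi^2_j}\,\Big]\le C\sqrt{\frac{N'-d}{d}}\longrightarrow C\sqrt{\frac1{\gamma'}-1}.
$$
On the support of $\varrho_{\gamma'}$, equation (\ref{def-r}) gives $r\ge\alpha_x^2$, and so $\varrho_{\gamma'}(x)\le Cx/(1+x)^4$. By dominated convergence, $\varrho_{\gamma'}\to\varrho_1$ in $L^1$ as $\gamma'\uparrow1$. Thus $\varrho_1$ is a probability density and $\EE[F_N]\to\int\varphi(\log x)\varrho_1(x)\,dx$. Together with the variance bound, this proves the theorem.
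\end{proof}

\begin{cor}\label{cor:risk}
Let $\sigma=\varsigma=I$, and let $d\to\infty$ with $d/N\to\gamma\in(0,1)$. Then
$$
\frac{\Ea(0)}{d}\longrightarrow e(\gamma):=\int(x-1)^2\varrho_\gamma(x)\,dx=\frac{16}{\pi\gamma}\int_1^{\delta^{-1/2}}(\alpha-1)(2\alpha-1)\,y(\alpha)\,d\alpha .
$$
Moreover, as $\gamma\uparrow1$,
$$
e(\gamma)=\frac{6\sqrt3}{\pi}\,\log\frac1{1-\gamma}+O(1).
$$
\end{cor}
\begin{proof}
Since $\hz$ and $\hz^{-1}$ have the same law, $\EE\Vert\hz-I\Vert_F^2=\frac12\EE[\tr(H^2-2H)]$. By Lemma~\ref{lem:limit}, the last term of (\ref{risk-dec}) remains bounded. Hence $\Ea(0)/d\to\mu_2/2-\mu_1$, and Proposition~\ref{prop:moments} gives the first assertion.

In (\ref{def-r}) we have $0\le\delta r\le1$, so that $\alpha^2\le r\le4\alpha^2/3$. For $\gamma\ge3/4$, the range $1<\alpha\le2$ therefore contributes $O(1)$. Uniformly on the range $2\le\alpha\le\delta^{-1/2}$, formulae (\ref{def-r}) and (\ref{def-y}) give
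$$
(\alpha-1)(2\alpha-1)\,y(\alpha)=\frac{3\sqrt3}{4\alpha}\left(1+O\bigl(\alpha^{-1}+\delta\alpha^2\bigr)\right).
$$
The error terms have bounded integrals, and the main term integrates to $\frac{3\sqrt3}{8}\log(1/\delta)+O(1)$.
\end{proof}

\subsection{Some illustrations}

The right end of the support of $\varrho_\gamma$ is asymptotic to $4/\sqrt{1-\gamma}$ as $\gamma\uparrow1$. By comparison, the bound (\ref{sandwich}) only gives the order $1/(1-\gamma)$.

The mean is elementary. For $\gamma<1$, the substitution $8\alpha\,d\alpha=(2\delta r+3-\delta)\,dr$ yields
$$
\int x\,\varrho_\gamma(x)\,dx=\frac1{\pi\gamma}\int_1^{1/\delta}\Big(2\delta+\frac{3-\delta}{r}\Big)\sqrt{\frac{1-\delta r}{r-1}}~dr-1=\frac{2}{1+\sqrt{1-\gamma}} .
$$
The estimated map thus dilates on average, by a factor that stays below $2$. For $\gamma=3/4$, the support is $[3-2\sqrt2,\,3+2\sqrt2]$ and the mean is $4/3$.

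\begin{rmk}
For invertible $A$, replacing $(W_1,W_2)$ by $(AW_1A',(A')^{-1}W_2A^{-1})$ replaces $Z$ by $(A')^{-1}ZA^{-1}$. Combined with a scalar rescaling, this shows that Theorem~\ref{theo:law} also describes the eigenvalues of $\zeta^{-1}\hz$ whenever $\sigma\varsigma$ is a multiple of the identity. We do not obtain the limiting spectrum for other covariances, or for unequal sample sizes. In those cases our passage from the spectrum of $H$ to that of $\hz$ is no longer available.
\end{rmk}

\appendix

\section{Proofs of Technical Results}

\subsection{Proof of Lemma~\ref{lem:pert}}\label{app:pert}

Set $U:=(\hs^{1/2}\hv\,\hs^{1/2})^{1/2}$ and $V_\epsilon:=\hs_\epsilon^{1/2}\zeta\,\hs_\epsilon^{1/2}$, so that
\begin{equation}\label{UV}
U-V_\epsilon=\hs_\epsilon^{1/2}\,(\hz_\epsilon-\zeta)\,\hs_\epsilon^{1/2}.
\end{equation}

(i) By (\ref{UV}),
$$
Y:=\Vert U^2-V_\epsilon^2\Vert_F\le\bigl(\Vert U\Vert_2+\Vert V_\epsilon\Vert_2\bigr)\,\Vert\hs_\epsilon\Vert_2~\Vert\hz_\epsilon-\zeta\Vert_F .
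$$
Lemma~\ref{lem:wishart} (i) and the Cauchy--Schwarz inequality give $\EE[Y]^2\le C\Delta(\epsilon)$. Given $\hs$, the matrix $V_\epsilon$ is fixed and $NU^2\sim\Wa_d(N,A)$, with $A=\hs^{1/2}\varsigma\,\hs^{1/2}$. Summing the conditional variances of the entries of $U^2$, we get
$$
\EE[Y^2\,|\,\hs]\ge\frac{\tr(A)^2+\tr(A^2)}{N}\ge\frac{\tr(\hs\varsigma)^2}{N}.
$$
Given $\hs$, the variable $Y^2$ is a polynomial of degree four in Gaussian variables. The equivalence of moments for such polynomials \cite[Chapter 5]{janson} gives $\EE[Y^4|\hs]\le C\,\EE[Y^2|\hs]^2$, with a universal constant. By H\"older's inequality, $\EE[Y|\hs]\ge c\,\EE[Y^2|\hs]^{1/2}$. Hence $\EE[Y]\ge c\,\tr(\sigma\varsigma)/\sqrt N\ge cd/\sqrt N$, which proves (i).

(ii) Since $N\geq 33d$, we have $q\ge32$, and Lemma~\ref{lem:wishart} (ii) applies with $k=8$. The Ando--van Hemmen inequality \cite{avh} states that $\Vert U-V_0\Vert_F\le\Vert U^2-V_0^2\Vert_F/(\lambda_1(U)+\lambda_1(V_0))$. In addition, $\zeta\sigma\zeta=\varsigma$ gives
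$$
U^2-V_0^2=\hs^{1/2}\bigl((\hv-\varsigma)-\zeta(\hs-\sigma)\zeta\bigr)\hs^{1/2}.
$$
With (\ref{UV}), we deduce that
$$
\Vert\hz-\zeta\Vert_F\le C\sqrt d~\Vert\hs^{-1}\Vert_2^2\,\Vert\hs\Vert_2\,\bigl(\Vert\hv-\varsigma\Vert_2+\Vert\hs-\sigma\Vert_2\bigr),
$$
and H\"older's inequality yields $\Delta(0)\le Cd^2/N$.

Next, we have $0\le I-D\le I-D^2=\epsilon\,\hs_\epsilon^{-1}$. By (\ref{def-D}) and (\ref{sandwich}), this gives
$$
\Vert\hz-\hz_\epsilon\Vert_F\le2\epsilon\sqrt d~\Vert\hs^{-1}\Vert_2^{3/2}\,\Vert\hv\Vert_2^{1/2}
$$
and
$$
\sqrt d~\Vert\hz-\hz_\epsilon\Vert_F\ge\tr(\hz-\hz_\epsilon)=\epsilon\,\tr(\hs_\epsilon^{-1}\hz)\ge\frac{\epsilon\,d}{(1+\Vert\hs\Vert_2)^{3/2}\,\Vert\hv^{-1}\Vert_2^{1/2}} .
$$
Taking second moments, and using Jensen's inequality for the lower bound, we find that $\EE\Vert\hz-\hz_\epsilon\Vert_F^2\asymp d\epsilon^2$. The upper bound in (ii) follows from the triangle inequality. For the lower bound, (i) gives $\Delta(0)\le Cd^2/N\le C\Delta(\epsilon)$, and so $d\epsilon^2\le C(\Delta(0)+\Delta(\epsilon))\le C\Delta(\epsilon)$.
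\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:limit}}\label{app:limit}

In this proof $B$ stands for the rescaled matrix $B/N$, and $b=(b_1,\dots,b_d)$ for its eigenvalues. We take $d$ large enough that $q\ge k$. Since $f$ is homogeneous, (\ref{ibp}) holds with $2\partial/N$ in place of $2\partial$.

\emph{Step 1: reduction to eigenvalues.} Consider families $g=(g_1,\dots,g_d)$ of holomorphic functions on $\HH^d$ that are equivariant, in the sense that permuting the variables permutes the $g_i$ in the same way. For $B=O\,\diag(b)\,O'$ with $O$ orthogonal, put $g(B):=O\,\diag(g_i(b))\,O'$. When $B$ has simple eigenvalues, the matrix with entries $\sum_j\partial_{ij}\,g(B)_{jl}$ is
\begin{equation}\label{stein}
O~\diag\Big(\frac{\partial g_i}{\partial b_i}+\frac12\sum_{j\ne i}\frac{g_i-g_j}{b_i-b_j}\Big)~O' .
\end{equation}
To check this classical formula, we may assume by orthogonal invariance that $B$ is diagonal. The derivative of $g(B)$ in a direction $E$ then has off-diagonal entries $E_{ij}(g_i-g_j)/(b_i-b_j)$ and diagonal entries $\sum_jE_{jj}\,\partial g_i/\partial b_j$, which gives (\ref{stein}).

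By the product rule and induction, $f^{-1}(2\partial/N)^kf=g^{(k)}(B)$, where $g^{(k)}:=\La_N^k(1,\dots,1)$ and
$$
(\La_Ng)_i:=\frac2N\Big(\frac q{b_i}+\sum_{j\ne i}\frac1{b_i+b_j}\Big)g_i+\frac2N\frac{\partial g_i}{\partial b_i}+\frac1N\sum_{j\ne i}\frac{g_i-g_j}{b_i-b_j}.
$$
The next step shows in particular that $\La_N$ preserves the class of holomorphic equivariant families.

\emph{Step 2: bounds independent of $d$.} For $b\in\HH^d$ let $\underline b:=\min_j\re b_j$, and set
$$
|g|_k:=\sup_{b\in\HH^d}~\max_i~\underline b^{\,k}\,|g_i(b)| .
$$
Cauchy's estimate on a disc of radius $\underline b/2$ gives $|\partial g_i/\partial b_j|\le2^{k+1}|g|_k\,\underline b^{-k-1}$. Let $b^{ij}$ be obtained from $b$ by exchanging the coordinates $i$ and $j$. By equivariance $g_j(b)=g_i(b^{ij})$, so that
$$
\frac{g_i(b)-g_j(b)}{b_i-b_j}=\int_0^1\Big(\frac{\partial g_i}{\partial b_i}-\frac{\partial g_i}{\partial b_j}\Big)\bigl(tb+(1-t)b^{ij}\bigr)\,dt .
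$$
All coordinates along this segment have real part at least $\underline b$. The quotient is therefore holomorphic on $\HH^d$, and it is bounded by $2^{k+2}|g|_k\,\underline b^{-k-1}$. Since $q+d=N$, we conclude that
\begin{equation}\label{LN-bound}
|\La_Ng|_{k+1}\le C_k\,|g|_k .
\end{equation}

\emph{Step 3: comparison with an operator in one variable.} Let $h_0=1$, and define recursively
$$
h_{k+1}(z;b):=\frac2N\Big(\frac qz+\sum_j\frac1{z+b_j}\Big)h_k(z;b)+\frac1N\sum_j\frac{h_k(z;b)-h_k(b_j;b)}{z-b_j}.
$$
As in Step 2, $h_k$ is holomorphic on $\HH^{d+1}$, symmetric in $b$, and bounded by $C_k\min(\re z,\underline b)^{-k}$. Put $\widetilde g^{(k)}_i(b):=h_k(b_i;b)$. The two recursions differ only by the derivative term and by the terms with $j=i$:
$$
(\La_N\widetilde g^{(k)})_i-\widetilde g_i^{(k+1)}=\frac1N\Big(2\,\frac{\partial\widetilde g_i^{(k)}}{\partial b_i}-\frac{\widetilde g_i^{(k)}}{b_i}-\frac{\partial h_k}{\partial z}(b_i;b)\Big).
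$$
By Cauchy's estimate, the right-hand side has $|\cdot|_{k+1}$-norm at most $C_k/N$. With (\ref{LN-bound}), induction gives $|g^{(k)}-\widetilde g^{(k)}|_k\le C_k/N$.

\emph{Step 4: passage to the limit.} We have $\underline b^{-2}\le\Vert\hs^{-1}\Vert_2\Vert\hv^{-1}\Vert_2$. By Lemma~\ref{lem:wishart} (ii), each moment of $1/\underline b$ is bounded for large $d$. Let $\rho_d$ be the empirical distribution of the $b_i$. Then (\ref{ibp}) and Step 3 give
$$
d^{-1}\,\EE[\tr(H^k)]=\EE\left[\int h_k(x;b)\,\rho_d(dx)\right]+O(1/N).
$$
The measures $\rho_d$ converge weakly in probability to $\rho$. By the singular value bound used in Lemma~\ref{lem:wishart}, their supports lie in a fixed compact subset of $(0,\infty)$ with probability tending to one. The recursion for $h_k$ is (\ref{def-La}) with $(\gamma,\delta,\rho)$ replaced by $(d/N,q/N,\rho_d)$. By induction, $h_k(\,\cdot\,;b)\to\La^k1$ locally uniformly on $\HH$, in probability. Hence $\int h_k(x;b)\,\rho_d(dx)\to\mu_k$ in probability. These variables are bounded by $C_k\underline b^{-k}$, so they are uniformly integrable and their expectations converge.
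\hfill$\square$

\end{document}
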